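# Improper Stabilization with Arbitrary Stability Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear plant that is operated by drawing one of $M$ given feedback gains at random in every round, and ask which mixing distributions stabilize it almost surely. We show that the possible answers are exactly the relatively open subsets of the simplex. Apart from an arbitrarily thin boundary layer, every such set already occurs on every controllable plant of dimension at least three, including the linearized inverted pendulum. Dimension two does not suffice.

This yields a sharp lower bound for improper learning. Suppose that two gains are known exactly, that the plant is known to any fixed positive tolerance, and that a fraction $s$ of all mixtures is stabilizing. For suitable gains, the minimax probability of finding a stabilizing mixture from any finite number of noisy transitions equals $s$, which a blind guess attains.

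## 1 Introduction

When no available controller can stabilize a system, randomizing among them sometimes can. Zaki, Mohan, Gopalan and Mannor [1] build their *improper* approach to reinforcement learning on this observation. They tune the mixing distribution by policy gradient, and their experiments stabilize an inverted pendulum with two unstable base controllers. They propose this as a sample-efficient alternative to black-box control, whose cost can be exponential in the state dimension [12].

Whether such experiments can be turned into a guarantee depends on the *stability region*, the set of mixtures that work. One might expect a small plant with two controllers to have a simple region, which enough data would locate. We show that both expectations fail.

**Overview of the approach.** We choose gains for which certain long sequences of controllers almost annihilate the state. The probability of such a sequence is a monomial in the mixture, with a sharp peak at the frequencies of the controllers in the sequence. Each sequence therefore stabilizes a small patch of the simplex, and we cover a prescribed open set by patches. The main difficulty is to add one sequence without creating others that stabilize unwanted mixtures.

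**Our Contributions.**

1. We characterize stability regions as the relatively open subsets of the simplex. Dimension $M+1$ realizes all of them (Theorem 5.1).
2. We realize every open set, up to a thin boundary layer, on any given controllable plant of dimension $d\ge3$. This holds for every $M\ge 2$, even with a single input (Theorem 5.2). The threshold $d=3$ is sharp (Proposition 5.3).
3. We show that arbitrarily many components occur robustly, with invertible closed loops, in a fixed dimension (Corollary 5.4).
4. We determine the minimax probability of learning a stabilizing mixture. It does not depend on the sample size (Theorem 5.5).

### 1.1 Related Work

The framework comes from [1] and its actor-critic sequel [2]. For the pendulum, they bound the Lyapunov exponent by $\sum_m p_m\log\|A_m\|$. This certifies stability only if some base controller is already stable.

For *invertible* matrices, the exponent is continuous in the matrices and the positive weights, by a theorem of Avila, Eskin and Viana [6]. Peres [3] proved that it is real-analytic in the positive weights wherever it is simple; see [4, 5] for recent extensions. It can jump when a weight vanishes [7].

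The closest work concerns *singular* $2\times2$ matrices. The introduction of [6] describes a projection and a rotation whose exponent is $-\infty$ for Baire-generic angles and finite for almost every angle. Duarte, Durães, Graxinha and Klein [8] prove a general dichotomy of this kind. Both papers fix the weights and vary the matrices. We borrow their mechanism of renewal at rank-one products, and use it to prescribe the dependence on the weights.

In continuous time, Lawley, Mattingly and Reed [9] obtain arbitrarily many changes of stability as the switching rate varies, by increasing the dimension. Deciding whether an exponent is negative is undecidable [10], and the deterministic stabilizability radius has dense discontinuities [11]. Known lower bounds for learning to stabilize are exponential in the dimension [12, 13, 14]. Ours excludes every finite sample size in dimension three, when the output must be a mixture. We know of no earlier characterization of stability regions.

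## 2 Motivating Examples

### 2.1 The Inverted Pendulum

The linear model in [1, Sec. 2.1] has four states and one input, and it is controllable at the parameter values used there. Apply a gain $K_0$ with probability $p$, and a gain $K_1$ otherwise.

Fix any Cantor set in $[1/4,3/4]$. Theorem 5.2 provides two gains, neither of them stabilizing, such that a mixture $p\in(0,1)$ stabilizes this model exactly when $p$ lies outside the Cantor set.

### 2.2 A Projection and a Rotation

Following [6], apply a coordinate projection in the plane with probability $p$, and a rotation by $\vartheta$ otherwise. The exponent is
$$\sum_{k\ge0}p^2(1-p)^k\log|\cos k\vartheta| .$$
Very small cosines make the series diverge, but divergence at $p$ implies divergence at every smaller positive $p$. To localize the effect, we need terms with weight $p^j(1-p)^k$ in which both $j$ and $k$ are large.

## 3 Problem Statement and Notation

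The plant is $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^d$. We are given gains $K_0,\dots,K_{M-1}$, where $M\ge2$, and write $A_m=A-BK_m$. Let $\Delta$ be the probability simplex on $\{0,\dots,M-1\}$. Its relative interior $\Delta^\circ$ is the softmax class of [1].

**The stability region.** A mixture $p\in\Delta$ draws i.i.d. *letters* $m_t\sim p$ and applies $u_t=-K_{m_t}x_t$. Its Lyapunov exponent is
$$\lambda(p)=\inf_{t\ge 1}\frac1t\,\mathbb E\log\|A_{m_t}\cdots A_{m_1}\|\in[-\infty,\infty).$$
By the subadditive ergodic theorem [15], this is also the almost sure growth rate of the product. Exponential almost sure stability, as defined in [1], therefore holds exactly on
$$\mathcal S=\{p\in\Delta:\lambda(p)<0\}.$$

Truncating the logarithm from below expresses $\lambda$ as an infimum of continuous functions. Hence $\lambda$ is jointly upper semicontinuous in $p$ and the matrices, and $\mathcal S$ is relatively open.

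**Learners.** A learner with budget $T$ adaptively chooses $T$ pairs $(x,u)$. For each pair it observes $Ax+Bu$ plus independent Gaussian noise with a fixed positive definite covariance. It then outputs a mixture $\hat p$. This covers rollout methods such as the gradient-estimation algorithm of [1].

**Note 1.** The convergence theorem of [1], which concerns finite discounted MDPs, does not cover cases in which mixing helps. Its proof assumes that $\sum_m\pi^*_m\tilde A^\pi(s,m)\ge0$ for all states $s$ and mixtures $\pi$, where $\tilde A^\pi(s,m)$ is the advantage of controller $m$.

By the value difference lemma, $\pi^*$ is then the best mixture from every state. For $m$ in its support, the derivative of the value vector along $e_m-\pi^*$ must vanish. That derivative is $(I-\gamma P^{\pi^*})^{-1}\tilde A^{\pi^*}(\cdot,m)$. Thus $\tilde A^{\pi^*}(\cdot,m)=0$, and controller $m$ alone is as good as $\pi^*$.

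## 4 Shaping the Stability Region using Resonances

Fix a relatively open set $U\subseteq\Delta$ and let $F=\Delta\setminus U$. For $g\in\mathbb Z_{\ge0}^M$, write $p^g=\prod_mp_m^{g_m}$ and $\tau_g=\max_{p\in F}p^g$, with $\max\emptyset=0$. For rational $\tau\in(\tau_g,1)$, the *patch*
$$V(g,\tau)=\{p\in\Delta:p^g>\tau\}$$
is contained in $U$.

**Lemma 4.1 (Covering by patches).** *Every $p\in U$ lies in a patch $V(g,\tau)$ for which $g$ and $p$ have the same support.*

For a single input we use parameters $\xi=(\alpha,\beta_1,\dots,\beta_{M-1})$ and the matrices
$$G_0=\begin{pmatrix}\alpha&1&0\\0&0&1\\0&0&2\end{pmatrix},\qquad
G_m=\begin{pmatrix}\alpha&1&0\\0&0&1\\\alpha^2\beta_m&(\alpha+2)\beta_m-2&1\end{pmatrix}\quad(m\ge1).$$
They differ only in their last rows, and $G_0G_mG_0$ has rank one for $m\ge1$.

Call a nonzero letter with two zero neighbours a *reset*. The letters from one reset up to, but excluding, the next form a *block*. Thus a block is a word $w=w_1\cdots w_n$ with $n\ge2$, $w_1\ne0$ and $w_2=w_n=0$, which contains no factor $0m0$ with $m\neq0$. Write $|w|=n$, let $\mathbf n(w)$ be its vector of letter counts, and set
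$$f_w(\xi)=\ell^{\top}G_{w_{n-1}}\cdots G_{w_2}\,(0,1,\beta_{w_1})^{\top},\qquad \ell=(\alpha^3,\alpha^2,\alpha+2)^\top.$$
The matrix product is empty when $n=2$.

**Lemma 4.2 (Block polynomials).**

*(a) For $0<p_0<1$, the exponent of $G_0,\dots,G_{M-1}$ is*
$$\lambda_\xi(p)=\sum_w\omega_p(w)\log|f_w(\xi)|,\qquad \omega_p(w)=p_0^2(1-p_0)\,p^{\mathbf n(w)},$$
*and $\sum_w\omega_p(w)|w|=1$.*

*(b) The integer polynomial $f_w$ is monic of degree $|w|$ in $\alpha$, and it determines $\mathbf n(w)$.*

*(c) The polynomial $f_w$ is irreducible over $\mathbb Q$.*

A *resonance* is a block for which $|f_w(\xi)|$ is extremely small. By (b) and (c), two block polynomials can share a factor only if the blocks have the same probability under every mixture.

## 5 Theoretical Results

Complete proofs are in the appendices.

### 5.1 Stability Regions With Full Actuation

**Theorem 5.1 (Characterization).** *Every stability region is relatively open. Conversely, let $d=M+1$, $B=I$ and $A$ be arbitrary. For every relatively open $U\subseteq\Delta$, there are gains with $\lambda\le-1$ on $U$ and $\lambda\ge1$ on $\Delta\setminus U$.*

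### 5.2 Stability Regions of a Given Plant

**Theorem 5.2 (Universality).** *Let $(A,B)$ be controllable, $d\ge3$ and $M\ge2$. There are reference gains $K_0^\circ,\dots,K^\circ_{M-1}$, with $\lambda\ge1$ on all of $\Delta$, that have the following property. For every open $U\subseteq\Delta^\circ$ and $\delta\in(0,1/2)$, there are gains within $\delta$ of them such that*

1. *$\lambda(p)=-\infty$ if and only if $p\in U$;*
2. *$\lambda(p)\ge1$ whenever $p\notin U$ and $p_0\in[\delta,1-\delta]\cup\{0,1\}$.*

*In particular, every base controller is unstable.*

*Proof sketch.* Feedback embeds a multiple of the family $G_m$ in the plant. We then insert resonances one patch at a time. For a suitable block $w$ of length $n$, a long run of the letter $1$ gives $f_w$ a number of real zeros proportional to $n$. By irreducibility, its resultant with any other block polynomial $f_{w'}$ is a nonzero integer polynomial. This bounds the average of $\log^-|f_{w'}|$ over those zeros by $O(|w'|)$, independently of $n$. Hence some choice of parameters creates the desired resonance while keeping the total effect of the other blocks bounded. ∎

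**Proposition 5.3 (Dimension two).** *If $d\le2$ and $M=2$, the boundary of $\mathcal S$ is countable. Hence Theorem 5.2 fails for $d\le2$.*

The gains in Theorem 5.2 are finely tuned and make one closed loop singular. Finite patterns need neither feature.

**Corollary 5.4 (Robust version).** *Let $(A,B)$ be controllable with $d\ge3$. Let $X\subset\Delta^\circ$ be compact and $P\subset\Delta^\circ\setminus X$ be finite. There is a nonempty open set of gains for which all $A_m$ are invertible, $\lambda<0$ on $X$, and $\lambda>0$ on $P$.*

For $M=2$, interlacing $X$ and $P$ produces as many components as desired.

### 5.3 A Lower Bound for Learning

Fix a controllable single-input plant $(\bar A,\bar b)$ with $d\ge3$. Let $K^\circ_0,K^\circ_1$ be its reference gains, which the learner knows. For $s\in(0,1)$ and $\varepsilon>0$, let $\mathcal P(s,\varepsilon)$ consist of the plants within $\varepsilon$ of $(\bar A,\bar b)$ for which, under these gains, $\{p_0:\lambda(p)=-\infty\}$ has Lebesgue measure at least $s$.

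**Theorem 5.5 (No learner beats guessing).** *For every $s$, $\varepsilon$ and finite budget $T$,*
$$\sup_{\text{learners}}\ \inf_{\mathcal P(s,\varepsilon)}\ \mathbb P\{\lambda(\hat p)<0\}=s .$$

**Note 2.** The proper problem behaves differently. On a bounded set of plants, suppose that some base controller gives spectral radius at most $1/2$. The spectral radius is uniformly continuous on bounded sets, so a fixed finite budget finds a stable base controller with any prescribed confidence below one.

## 6 Conclusion and Discussion

Openness is the only general constraint on the set of stabilizing mixtures. Even for the linearized pendulum with two known gains, there is no uniform sample complexity guarantee for finding a point of this set. This remains so when most mixtures stabilize at an infinite exponential rate.

These are worst-case statements about asymptotic stability. Our resonances are too rare to appear in short rollouts, so the results do not conflict with the experiments of [1]. They show that a guarantee needs a further hypothesis, such as contraction over a bounded horizon. We leave open whether the boundary layer in Theorem 5.2(2) can be removed.

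## A Glossary of Symbols

1. $|n|$: the $\ell^1$ norm of an integer vector $n$.
2. $\langle x\rangle$: the distance from $x$ to the nearest integer.
3. $\log^\pm x=\max(\pm\log x,0)$.
4. $\operatorname{vol}$: Lebesgue measure.
5. $C$: a constant depending only on $M$, which may change between occurrences.

## B Preliminaries

*Proof of Lemma 4.1.* Put $\hat g=g/|g|$. For any mixture $p'$,
$$\log (p')^g=-|g|\big(\mathrm{Ent}(\hat g)+\mathrm{KL}(\hat g\,\|\,p')\big),$$
where $\mathrm{Ent}$ is Shannon entropy. Let $\hat g\to p$ through rational vectors with the support of $p$. Then $\mathrm{KL}(\hat g\|p)\to0$. By Pinsker's inequality, $\inf_{p'\in F}\mathrm{KL}(\hat g\|p')$ stays bounded away from zero. So eventually $p^g>\tau_g$, and we take a rational $\tau$ between them. ∎

**The renewal formula.** In our constructions, the occurrences of a local pattern cut the letter sequence into pieces. The matrix product between two cuts is a product of scalars $f_w$, one for each piece $w$, times a nonzero matrix from a fixed finite list. Also $\log|f_w|=O(|w|)$ from above.

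Almost surely, every shift of the letter sequence has growth rate $\lambda(p)$. Let $\omega_p(w)$ be the probability that a piece equal to $w$ starts at a given time. If the pattern has positive probability, the ergodic theorem gives
$$\lambda(p)=\sum_w\omega_p(w)\log|f_w|,\qquad\sum_w\omega_p(w)|w|=1. \tag{1}$$

## C Proof of Theorem 5.1

Openness was shown in Section 3. Since $B=I$, we may choose the closed loops freely.

**The matrices.** Let $\vartheta_m=2^{(m+1)/(M+1)}$. Taking norms in $\mathbb Q(2^{1/(M+1)})$ gives Liouville's inequality
$$\langle n\cdot\vartheta\rangle\ge c|n|^{-M}\qquad(0\ne n\in\mathbb Z^M), \tag{2}$$
where $c>0$ depends only on $M$.

Use coordinates $(y,x_0,\dots,x_{M-1})$, and parameters $\phi\notin\mathbb Z$ and $b\in\mathbb R^M$. The matrix $A_i$ forms the planar vector
$$\Big(y-\cot(\pi\phi)\sum_{j>i}x_j,\ \ \sum_{j\le i}x_j\Big),$$
rotates it by $\pi\vartheta_i$, and multiplies it by $e^{b_i}$. It stores the result in $(y,x_i)$ and sets the other coordinates to zero. At a vertex we have $\lambda(e_i)=b_i$.

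If $p$ is not a vertex, cut the sequence into maximal nondecreasing runs. At each descent, the planar vector collapses onto its first axis. A run is determined by its count vector $n$, and it contributes the scalar
$$e^{n\cdot b}\big(\cos(\pi n\cdot\vartheta)-\cot(\pi\phi)\sin(\pi n\cdot\vartheta)\big)=e^{n\cdot b}\,\frac{\sin\pi(\phi-n\cdot\vartheta)}{\sin\pi\phi}.$$
Descents have frequency $r(p)=(1-\sum_ip_i^2)/2$. By (1),
$$\lambda(p)=p\cdot b+r(p)\log\frac1{|\sin\pi\phi|}-\Psi(p),\qquad
\Psi(p)=\sum_{n\ne0}\omega_p(n)\log\frac1{|\sin\pi(\phi-n\cdot\vartheta)|}. \tag{3}$$
Here $\omega_p(n)\le p^n$. If $n$ and $p$ have the same support, then $\omega_p(n)\ge p_ip_jp^n$, where $i$ and $j$ are the smallest and largest elements of that support.

**Choice of $\phi$.** Consider all pairs $(g,\tau)$ in which $g$ has at least two nonzero entries and $\tau\in(\tau_g,1)$ is rational. For large $k_0$, list them as $(g_k,\tau_k)_{k>k_0}$, each infinitely often. By repeating entries, we can ensure that
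$$|g_k|\le k,\qquad \max(\tau_k,\ \tau_{g_k}/\tau_k)\le e^{-1/k}.$$

Start with $n_{k_0}=0$ and $L_{k_0}=e^{k_0^2}$. Suppose that $n_k$ and $L_k$ have been chosen with $L_k\ge\max(e^{k^2},|n_k|)$.

Dirichlet's theorem gives a positive integer $j\le e^{L_k}$ with $\langle jg_{k+1}\cdot\vartheta\rangle\le e^{-L_k}$. By (2), this distance is at least $e^{-CL_k}$. Hence the first $e^{CL_k}$ multiples of $jg_{k+1}\cdot\vartheta$ meet every closed arc of length $e^{-L_k}$ in $\mathbb R/\mathbb Z$. We can therefore choose $n_{k+1}=j_{k+1}g_{k+1}$ with
$$e^{-L_k}\le\langle(n_{k+1}-n_k)\cdot\vartheta\rangle\le2e^{-L_k},\qquad |n_{k+1}|\le e^{CL_k}.$$

For large $k_0$, (2) forces $j_{k+1}\ge e^{L_k/(2M)}\ge(k+1)^3$. Set $L_{k+1}=\tau_{k+1}^{-j_{k+1}}$. This is at least $e^{j_{k+1}/(k+1)}$, and hence at least $\max(e^{(k+1)^2},|n_{k+1}|,2L_k)$. The induction continues.

The limit $\phi=\lim_k n_k\cdot\vartheta$ exists in $\mathbb R/\mathbb Z$ and satisfies
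$$\tfrac12e^{-L_k}\le\langle\phi-n_k\cdot\vartheta\rangle\le3e^{-L_k}\qquad(k\ge k_0). \tag{4}$$

**The other runs.** Suppose that $n$ is not one of the $n_k$, and let $k\ge k_0$ be the least index with $L_k\ge|n|$. Then
$$\langle(n-n_k)\cdot\vartheta\rangle\ge c(|n|+|n_k|)^{-M}\ge c(2L_k)^{-M}\ge6e^{-L_k}.$$
Either $n_k=0$, or $|n_k|\le e^{CL_{k-1}}\le e^{C|n|}$. By (4),
$$\langle\phi-n\cdot\vartheta\rangle\ge\tfrac c2(|n|+|n_k|)^{-M}\ge e^{-C|n|}.$$
By (1), all such runs together contribute at most $C$ to $\Psi$.

**Conclusion.** For $p\in F$, the runs $n_k$ contribute at most
$$\sum_{k>k_0}\tau_{g_k}^{j_k}L_k=\sum_{k>k_0}(\tau_{g_k}/\tau_k)^{j_k}\le\sum_{k>k_0}e^{-k^2}\le1.$$
Thus $\Psi\le C_*$ at every non-vertex point of $F$, with $C_*$ independent of $k_0$.

If $p\in U$ is not a vertex, take $(g,\tau)$ from Lemma 4.1. By (4), each of its infinitely many occurrences contributes at least $p_ip_j\tau^{j_k}(L_k-\log3\pi)\ge p_ip_j/2$. So $\Psi(p)=\infty$.

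Set $b_i=-1$ if $e_i\in U$, and $b_i=C_*+2$ otherwise. At points of $F$ with $p\cdot b\ge C_*+1$, we have $\lambda\ge1$. The compact set $\{p\in F:p\cdot b\le C_*+1\}$ contains no vertex, so $r$ has a positive lower bound there. Finally, $0<\langle\phi\rangle\le3e^{-L_{k_0}}$ by (4). For large $k_0$, (3) therefore gives $\lambda\ge1$ on this set as well. ∎

## D Proofs for a Single Input

### D.1 Proof of Lemma 4.2

(a) Factor $G_0=J\Pi$, where $\Pi(x,y,z)=(\alpha x+y,z)$ and $J(x,y)=(x,y,2y)$. Direct multiplication gives
$$\Pi G_mJ=\binom1{\beta_m}(\alpha^2,\ \alpha+2)\qquad(m\ge1).$$
Moreover, $(\alpha^2,\alpha+2)\Pi=\ell^\top$ and $\Pi(0,1,\beta_m)=(1,\beta_m)$. The scalar between consecutive resets is therefore $f_w$.

The word $w$ occurs as a block when it is preceded by $0$ and followed by $m0$ for some $m\ne0$. This has probability $\omega_p(w)$, and (1) applies.

(b) If $|w|=2$, then $f_w=\alpha^2+(\alpha+2)\beta_{w_1}$. Otherwise, follow the vector $(x,y,z)$ through the product defining $f_w$. After the letter $w_2=0$ it equals $(1,\beta_{w_1},2\beta_{w_1})$.

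By induction, after $j$ further letters, $x$ is monic of degree $j$ in $\alpha$, while $\deg_\alpha y\le j$ and $\deg_\alpha z\le j+1$. Consider the sum of coefficients
$$[\alpha^{j-1}]x+[\alpha^j]y+[\alpha^{j+1}]z .$$
It starts at $\beta_{w_1}$, is unchanged by the letter $0$, and increases by $\beta_m$ under a letter $m\ge1$.

At the end, $j=|w|-3$ and $f_w=\alpha^3x+\alpha^2y+(\alpha+2)z$. Thus, for every block,
$$f_w=\alpha^{|w|}+\Big(\sum_{m\ge1}\mathbf n_m(w)\beta_m\Big)\alpha^{|w|-1}+\text{lower powers of }\alpha .$$
This determines $\mathbf n(w)$.

(c) Set every $\beta_m$ equal to one variable $\beta$. At $\beta=0$ we have $f_w=\alpha^{|w|}$. We claim that $f_w|_{\alpha=0}$ is not divisible by $\beta^2$. This is clear when $|w|=2$.

For longer blocks, $f_w|_{\alpha=0}=2z$. Modulo $\beta$, the pair $(y,z)/\beta$ starts at $(1,2)$ after $w_2$. The letter $0$ acts on it by $(y,z)\mapsto(z,2z)$, and any other letter by $(y,z)\mapsto(z,z-2y)$.

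Starting from $a(1,2)$, a run of nonzero letters gives $a(2,0)$ and then $-4a(0,1)$. From then on, the second coordinate is $-4a$ times an odd integer. So it vanishes only after a run of length exactly one, and a block has no such run after $w_2$. By induction, the second coordinate is nonzero just before every later $0$, including the last letter. This proves the claim.

Eisenstein's criterion at the prime $\beta$ shows that the specialization is irreducible. Since $f_w$ is monic in $\alpha$, any nontrivial factorization of $f_w$ would survive the specialization. ∎

We also record that $f_w$ has total degree at most $|w|$ in the $\beta_m$, and that the absolute values of its coefficients sum to at most $e^{C|w|}$.

### D.2 Two analytic lemmas

The first is a standard Mahler measure estimate.

**Lemma D.1.** *Let $P$ be a polynomial in $k$ variables, of degree at most $D$ in each, and let $a\neq0$ be any of its coefficients. Then $\int_{[0,1]^k}\log|P|\ge\log|a|-4kD$.*

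*Proof.* For $k=1$, write $P(s)=a_*\prod_i(s-z_i)$. Then $|a|\le2^D|a_*|\prod_i\max(1,|z_i|)$. Treating $|z|\ge2$ and $|z|<2$ separately gives
$$\int_0^1\log|s-z|\,ds\ge\log^+|z|-1-2\log2 .$$
These two bounds prove the case $k=1$. In general, integrate one variable at a time, keeping the coefficient polynomial that contains $a$. ∎

Let $e_\alpha$ be the unit vector in the $\alpha$ direction. The range of $G_0$ is the plane $Z=\{z=2y\}$.

**Lemma D.2 (Oscillation).** *There are an integer $q\ge1$, constants $\Gamma$ and $R_0$, and a cube $Q_0=\xi^\circ+[0,r_0]^M\subset[0,\frac12]^M$ with $r_0>0$ and $\xi^\circ=(2^{-q},3^{-q},\dots,3^{-q})$, such that the following holds. Let $R\ge R_0$ be an integer, let $\xi$ and $\xi'=\xi+(\Gamma/R)e_\alpha$ lie in $Q_0$, and let $\zeta,\zeta'\in Z\setminus\{0\}$. Then*
$$\ell(\xi)^\top G_1(\xi)^k\zeta\qquad\text{and}\qquad\ell(\xi')^\top G_1(\xi')^k\zeta'$$
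*have opposite signs for at least $R/25$ integers $k\in(R,2R]$.*

*Proof.* The characteristic polynomial of $G_1$ is
$$\chi(z)=(z-\alpha)\big(z^2-z+2-(\alpha+2)\beta_1\big)-\alpha^2\beta_1.$$
A root $z$ has eigenvector $(1,z-\alpha,z(z-\alpha))$. Near $\xi=0$, there are a real root $\mu$ near $0$ and roots $\rho e^{\pm i\theta}$ near $z_0=(1+i\sqrt7)/2$ and $\bar z_0$.

At $\beta_1=0$ the root $\rho e^{i\theta}$ equals $z_0$, and its derivative in $\beta_1$ is $\big(\alpha+2+\alpha^2/(z_0-\alpha)\big)/(i\sqrt7)$. Hence
$$\partial_\alpha\theta=\beta_1\Big(-\frac1{4\sqrt7}+o(1)\Big)\qquad(\xi\to0).$$
Choose $q$ large and $r_0$ small. On $Q_0$ we then have $\theta\in[1.1,1.3]$, $|\mu|\le1/2$, $\rho\ge 1$ and $\partial_\alpha\theta\le-c'$ for some $c'>0$.

Now write
$$\ell^\top G_1^k\zeta=a\rho^k\cos(k\theta+\psi)+a'\mu^k,\qquad a\ge0.$$
The covector $\ell$ is close to $(0,0,2)$, so it does not annihilate the complex eigenvectors. The real eigenvector is not in $Z$, because $\mu\ne2$ and $\chi(\alpha)\ne0$. By compactness, $a>0$ and $|a'|/a$ is bounded uniformly over $Q_0$ and $Z\setminus\{0\}$. For large $R$, the cosine therefore determines the sign whenever its absolute value is at least $1/20$.

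Let $W_k=\cos(k\theta+\psi)\cos(k\theta'+\psi')$, where $\theta'$ and $\psi'$ belong to $(\xi',\zeta')$. The nonzero frequencies in $W_k$ and $W_k^2$ are $\theta\pm\theta'$, $2\theta$, $2\theta'$ and $2(\theta\pm\theta')$.

Over $R$ consecutive integers, a cosine of frequency $\varphi$ has average at most $1/(R|\sin(\varphi/2)|)$ in absolute value. Since $c'\Gamma/R\le|\theta-\theta'|\le0.2$, all these averages are at most $1/100$ once $\Gamma$ and $R_0$ are large. Thus
$$|\operatorname{avg}W_k|\le\tfrac1{100},\qquad \operatorname{avg}|W_k|\ge\operatorname{avg}W_k^2\ge\tfrac15 .$$
The negative part of $W_k$ has average at least $0.095$. Hence $W_k<-1/20$ for a fraction at least $0.045>1/25$ of the indices. ∎

### D.3 The reference point and the loss

The polynomial $f_w(\cdot,3^{-q},\dots,3^{-q})$ is monic over $\mathbb Z[1/3]$, so $2^{-q}$ is not a root. Clearing denominators gives
$$|f_w(\xi^\circ)|\ge e^{-c_0|w|},\qquad c_0=q\log6 .$$
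Define
$$h_w(\xi)=\max\{0,\,-\log|f_w(\xi)|-c_0|w|\},\qquad \Phi_p(\xi)=\sum_w\omega_p(w)h_w(\xi).$$
Each $h_w$ is continuous with values in $[0,\infty]$, and it vanishes at $\xi^\circ$. For $\xi\in Q_0$ and $0<p_0<1$, Lemma 4.2(a) gives
$$-c_0-\Phi_p(\xi)\le\lambda_\xi(p)\le C-\Phi_p(\xi). \tag{5}$$

Let $\omega^\delta(w)=\max\{\omega_p(w):\delta\le p_0\le1-\delta\}$. Blocks with equal letter counts share a maximizer, and there are at most $(n+1)^M$ count vectors of length $n$. A block avoids the pattern $0m0$ in each of $\lfloor n/3\rfloor$ disjoint triples. Hence
$$\sum_{|w|=n}\omega^\delta(w)\le(n+1)^M(1-\delta^3)^{\lfloor n/3\rfloor}.$$

We may therefore set $\omega^*=\omega^\delta+\sum_{j\ge3}a_j\omega^{1/j}$, with $a_j>0$ so small that
$$\sum_w\omega^*(w)|w|<\infty. \tag{6}$$
The weight $\omega^*$ is positive. It dominates a positive multiple of $\omega_p$ whenever $0<p_0<1$.

For a set $E$ of blocks, put $H_E=\sum_{w\notin E}\omega^*(w)h_w$. Call a pair $(E,O)$ *viable* if $E$ is finite, $O\subset Q_0$ is open in $\mathbb R^M$, and $\{\xi\in O:H_E(\xi)<1\}$ has positive volume.

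**Lemma D.3.** *For all small $r>0$, the pair $(\emptyset,\ \xi^\circ+(0,r)^M)$ is viable.*

*Proof.* Apply Lemma D.1 to $s\mapsto f_w(\xi^\circ+rs)$ and its constant coefficient. Since $\log^+|f_w|\le C|w|$, the average of $h_w\le\log^-|f_w|$ over the cube is at most $(C+c_0)|w|$, uniformly in $r$. For each fixed $w$, this average tends to zero with $r$. By (6) and dominated convergence, the average of $H_\emptyset$ tends to zero. ∎

### D.4 Inserting one resonance

**Lemma D.4.** *Let $(E,O)$ be viable, let $V=V(g,\tau)$ be a nonempty patch with all $g_m\ge1$, and let $\varepsilon>0$. There are a finite set $D$ of blocks, disjoint from $E$, and an open set $O'$ with closure in $O$, such that $(E\cup D,O')$ is viable and, for every $\xi\in O'$,*
$$\sum_{w\in D}\omega_p(w)h_w(\xi)\ \begin{cases}\ge1,&p\in V,\\ \le\varepsilon,&p\in F.\end{cases}$$

*Proof.* Choose $\eta>0$ and a compact set $X\subset O$ of positive volume on which $H_E\le1-3\eta$. Fix a positive integer $N$ with $\tau^{N+2}>\tau_g^N$. The integer $R$ below will be taken large.

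*Step 1: a block with many sign changes.* For $R<k\le2R$, consider the block
$$w^{(k)}=1\ \,0^{NRg_0}\,1^{NRg_1}\cdots(M-1)^{NRg_{M-1}}\ \,0\ \,1^k\ \,0,$$
where exponents denote repetition. For large $R$, it is longer than every word in $E$.

Its polynomial is $\ell^\top G_1^k\zeta(\xi)$, where $\zeta(\xi)\in Z$ does not depend on $k$. On $X$ we have $\zeta(\xi)\ne0$, because $H_E$ is finite there.

For large $R$, the set of $\xi\in X$ with $\xi+(\Gamma/R)e_\alpha\in X$ has volume at least $\operatorname{vol}(X)/2$. By Lemma D.2 and averaging over $k$, some $w=w^{(k)}$ has the following property. There is a set $Y\subset X$ with $\operatorname{vol}(Y)\ge\operatorname{vol}(X)/50$ such that, for $\xi\in Y$, the point $\xi+(\Gamma/R)e_\alpha$ lies in $X$ and $f_w$ has opposite signs at the two points.

Fix this $w$. Its length $n$ is at most $(N+3)|g|R$.

*Step 2: the depth of the resonance.* Let $D=\{w':f_{w'}=f_w\}$. By Lemma 4.2(b), $D$ is finite and disjoint from $E$, and
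$$\Omega(p):=\sum_{w'\in D}\omega_p(w')=|D|\,p_0^2(1-p_0)\,p^{\mathbf n(w)}\le 1.$$
Coordinatewise, $NRg\le\mathbf n(w)\le(NR+2R+1)g$. On $V$, every coordinate of $p$ exceeds $\tau$. Therefore
$$\frac{\sup_F\Omega}{\inf_V\Omega}\le\frac{\tau_g^{NR}}{\tau^{(N+2)R+4}}\longrightarrow0\qquad(R\to\infty). \tag{7}$$

Fix $p^*\in V$ and $c_1\in(0,1]$ with $\omega^*\ge c_1\omega_{p^*}$, both independent of $R$. Put
$$L=\frac1{c_1\inf_V\Omega}\ge1,\qquad \sigma=e^{-L-c_0n}.$$
On $X$ we have $c_1\Omega(p^*)h_w\le H_E<1$. So $h_w<L$, and hence $|f_w|>\sigma$, on $X$.

Define
$$O'=\{\xi:\operatorname{dist}(\xi,X)<\Gamma/R,\ \ \sigma/2<f_w(\xi)<\sigma\}.$$
For large $R$, its closure lies in $O$. On $O'$ we have $L<h_w<2L$. Together with (7), this gives both inequalities of the lemma. It remains to prove viability.

*Step 3: a measure on $O'$.* Let $\nu$ have density $|\partial_\alpha f_w|/\sigma$ on $O'$, and write $\xi=(\alpha,\beta)$. Changing variables in $\alpha$ gives, for measurable $\varphi\ge0$,
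$$\int\varphi\,d\nu=\int_{[0,1]^{M-1}}\int_{1/2}^1\ \sum_{\substack{\alpha:\ (\alpha,\beta)\in O'\\ f_w(\alpha,\beta)=\sigma s}}\varphi(\alpha,\beta)\ ds\,d\beta. \tag{8}$$

Fix $\beta$ and $s$. For each $(\alpha,\beta)\in Y$, the intermediate value theorem gives a solution in $(\alpha,\alpha+\Gamma/R)$, and this solution lies in $O'$. The number of solutions is therefore at least $R/\Gamma$ times the measure of the $\beta$-section of $Y$. Hence
$$\nu(O')\ge\frac{R\operatorname{vol}(X)}{100\,\Gamma}\ge c_2n, \tag{9}$$
with $c_2>0$ independent of $R$.

*Step 4: the other blocks.* Let $w'\notin D$. Let $z_1,\dots,z_n$ be the complex roots of $f_w(\cdot,\beta)-\sigma s$. The resultant
$$P(\beta,s)=\operatorname{Res}_\alpha(f_w-\sigma s,\ f_{w'})=\prod_{i}f_{w'}(z_i,\beta)$$
has degree at most $2n|w'|$, by the Sylvester determinant formula.

The polynomials $f_w$ and $f_{w'}$ are distinct, monic and irreducible. So $P(\beta,0)$ is a nonzero integer polynomial, and $P$ has a coefficient of absolute value at least one, however small $\sigma$ is. Lemma D.1 yields
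$$\int_{[0,1]^M}\log|P|\ge-Cn|w'| .$$

For $(\beta,s)\in[0,1]^M$, Landau's inequality bounds $\prod_i\max(1,|z_i|)$ by the $\ell^1$ norm of the coefficients of $f_w(\cdot,\beta)-\sigma s$. This norm is at most $e^{Cn}$. Hence
$$\sum_i\log^+|f_{w'}(z_i,\beta)|\le\sum_i|w'|\big(C+\log^+|z_i|\big)\le Cn|w'|.$$
Since $h_{w'}\le\log^-|f_{w'}|=\log^+|f_{w'}|-\log|f_{w'}|$, equation (8) gives
$$\int h_{w'}\,d\nu\le\int_{[0,1]^M}\sum_i\log^-|f_{w'}(z_i,\beta)|\le C_1n|w'|, \tag{10}$$
where $C_1$ depends only on $M$.

*Step 5: viability.* By (6), choose $N_1$, independent of $R$, with
$$\frac{C_1}{c_2}\sum_{|w'|>N_1}\omega^*(w')|w'|\le\eta .$$
The finitely many terms of $H_E$ with $|w'|\le N_1$ sum to at most $1-3\eta$ on $X$. By continuity, they sum to at most $1-2\eta$ on $O'$ when $R$ is large.

By (9) and (10), the remaining terms of $H_{E\cup D}$ have $\nu$-average at most $\eta$. Thus $H_{E\cup D}<1$ on a set of positive $\nu$-measure. Since $\nu$ has a density, that set has positive volume. ∎

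### D.5 Proof of Theorem 5.2

**The parameter.** List the pairs $(g,\tau)$ that define nonempty patches with all $g_m\ge1$, each infinitely often. Start from Lemma D.3, and apply Lemma D.4 to the $i$-th pair with $\varepsilon=2^{-i}$. This produces viable pairs $(E_i,O_i)$ with $\overline{O_{i+1}}\subset O_i$. (If $U$ is empty, simply take $\xi=\xi^\circ$.)

Choose $\xi_i\in O_i$ with $H_{E_i}(\xi_i)<1$. Let $\xi$ be a limit point of this sequence, and let $E=\bigcup_iE_i$. Then $\xi$ belongs to every $O_i$, and Fatou's lemma gives $H_E(\xi)\le1$. There are four cases.

- If $p\in U$, it lies in infinitely many listed patches, by Lemma 4.1. So $\Phi_p(\xi)=\infty$.
- If $p\in F$ and $0<p_0<1$, the blocks in $E$ contribute at most $\sum_i2^{-i}=1$. So $\Phi_p(\xi)$ is finite. It is at most $2$ when $\delta\le p_0\le1-\delta$.
- If $p_0=1$, then $\lambda_\xi(p)=\log2$.
- If $p_0=0$, then $\lambda_\xi(p)\ge\frac13\min_{m\ge1}\log|\det G_m|\ge-c_0$, because $\det G_m=2\alpha(1-\beta_m)\ge2^{-q}$.

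Put $\kappa=c_0+3$. By (5), the function $\kappa+\lambda_\xi$ satisfies both assertions of the theorem. Also $\kappa+\lambda_{\xi^\circ}\ge1$ on $\Delta$.

**The gains.** The substitution $(x,y,z)\mapsto(x,\ \alpha x+y,\ \alpha^2x+\alpha y+z)$ puts all the $G_m$ in companion form. A further conjugation by $\operatorname{diag}(1,e^\kappa,e^{2\kappa})$ does the same for the matrices $e^\kappa G_m$. Let $k_m(\xi)\in\mathbb R^3$ be their last rows.

We use Heymann's lemma and the controller canonical form [16]. For a controllable plant, they provide a basis in which every $d\times d$ companion matrix equals $A-BK$, with $K$ an affine function of its last row.

Take the last row $(0,\dots,0,k_m(\xi))$. The last three coordinates then evolve by the chosen $3\times3$ matrices, and the other coordinates are delayed copies of them. So the exponent is $\kappa+\lambda_\xi$.

These gains depend continuously on $\xi$. Let $K_m^\circ$ be their values at $\xi^\circ$, which depend on neither $U$ nor $\delta$. Taking $r$ small in Lemma D.3 completes the proof. ∎

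## E Proofs of the Consequences

### E.1 Proof of Proposition 5.3

Regard scalars as multiples of the $2\times2$ identity, and write $p=p_0\in(0,1)$.

Suppose first that both matrices are invertible, and rescale them to have determinant $\pm1$. This changes $\lambda$ by an affine function of $p$. By Furstenberg's theorem [15], the top exponent is simple for all $p$ unless the rescaled matrices generate a relatively compact group or preserve a set of one or two lines.

If the exponent is simple, $\lambda$ is real-analytic on $(0,1)$ by [3]. If there is a common invariant line, the matrices are triangular and $\lambda$ is the maximum of two affine functions. In the remaining cases, the rescaled exponent is zero and $\lambda$ is affine.

Otherwise we may assume that $A_0=vu^\top\neq 0$, since the case $A_0=0$ is trivial. By (1),
$$\lambda(p)=p^2\sum_{k\ge0}(1-p)^k\log|u^\top A_1^kv|=a-p^2\sum_{k\ge0}a_k(1-p)^k,$$
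where $a$ is a large constant and $a_k=a(k+1)-\log|u^\top A_1^kv|\in[0,\infty]$. The radius of convergence gives a threshold below which $\lambda=-\infty$ and above which $\lambda$ is real-analytic.

A real-analytic function on an interval either vanishes identically or has isolated zeros. In every case, the boundary of $\mathcal S$ is therefore countable. This excludes the example of Section 2.1. ∎

### E.2 Proof of Corollary 5.4

Apply Theorem 5.2 with $U=\Delta^\circ\setminus P$, and with $\delta$ small enough that $\lambda\ge1$ on $P$. Add $z\in\mathbb C$ to the bottom-left entry of each companion matrix. For small $z\ne0$, all the matrices are invertible. For real $z$, they come from real gains.

For $p\in P$, the exponent $\lambda(p;z)$ is the decreasing limit of the subharmonic functions $2^{-k}\mathbb E\log\|A_{m_{2^k}}\cdots A_{m_1}\|$. It is finite at $0$, and hence subharmonic.

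A segment is non-thin at its endpoints [17, Sec. 3.8]. This means that every subharmonic $u$ satisfies $\limsup_{z\downarrow0}u(z)=u(0)$ along the real axis. So there are real $z_j\downarrow0$ with
$$\sum_{p\in P}\lambda(p;z_j)\to\sum_{p\in P}\lambda(p;0).$$
Each summand is upper semicontinuous, so each converges to its own value at $0$. Thus $\lambda(\cdot\,;z_j)>0$ on $P$ for large $j$. Joint upper semicontinuity and compactness give $\lambda(\cdot\,;z_j)<0$ on $X$.

Both conditions persist under small changes of the gains, because $\lambda$ is continuous on $\mathrm{GL}_d(\mathbb R)^M\times\Delta^\circ$ [6, Theorem A]. ∎

### E.3 Proof of Theorem 5.5

A uniformly random $\hat p_0$ succeeds with probability at least $s$ on every plant in the class.

For the converse, fix a learner, and let $\nu$ be the law of $\hat p_0$ on $(\bar A,\bar b)$. Averaging over open arcs of length $s$ in $\mathbb R/\mathbb Z$ gives an open set $U\subset(0,1)$ of measure $s$ with $\nu(U)\le s$. Let $K_0,K_1$ be the gains from Theorem 5.2 for this $U$ and a small $\delta$.

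We transfer the perturbation from the gains to the plant. Consider the row vectors $k=K_1-K_0$ and $k^\circ=K_1^\circ-K_0^\circ\ne0$, and set
$$S=I+\frac{(k^\circ)^\top(k-k^\circ)}{\|k^\circ\|^2},\qquad b=S\bar b,\qquad A=S(\bar A-\bar bK_0)S^{-1}+bK_0^\circ .$$
As $\delta\to0$, we have $S\to I$ and $(A,b)\to(\bar A,\bar b)$. Since $k^\circ S=k$,
$$A-bK_m^\circ=S(\bar A-\bar bK_m)S^{-1}\qquad(m=0,1).$$
For small $\delta$, therefore, $(A,b)\in\mathcal P(s,\varepsilon)$. Its stability region under the reference gains is contained in $U\cup(0,\delta)\cup(1-\delta,1)$.

Conditionally on the learner's random seed, the density of the $T$ observations is a product of Gaussian densities, and is pointwise continuous in the plant. By Scheffé's lemma, the law of $\hat p_0$ on $(A,b)$ converges to $\nu$ in total variation. The success probability is thus at most
$$\nu(U)+\nu\big((0,\delta)\cup(1-\delta,1)\big)+o(1)\le s+o(1)\qquad(\delta\to0).\qquad∎$$
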